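\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\h{\hfill$\square$\vspace*{0.05in}}
\def\co{\mbox{\rm co}\,}
\def\inte{\mbox{\rm int}\,}
\def\pf{\noindent{\bf Proof. }}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{center}
\vspace*{0.3in}
{\bf JUNG'S INEQUALITY FOR THE SMALLEST INTERSECTING BALL PROBLEM GENERATED BY UNBOUNDED DYNAMICS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} Jung's theorem bounds the radius of the smallest ball around a finite set by a constant multiple of the largest radius required by two of its points. We ask which unbounded dynamics $F$ keep this property in the constrained problem of Nam, Villalobos, and An \cite{nva}. For closed constraints in any normed space, we prove that it holds exactly when every triangle in $F$ can be completed to a parallelogram in a fixed multiple of $F$. The criterion extends from pairs to $k$-tuples and from points to translates of a convex target. For semialgebraic dynamics in $\R^n$ with the origin in their interior we obtain a complete list, which is the same for convex and for closed constraints: up to equivalence of gauges and trivial factors, only sets of dimension at most two and power paraboloids occur. We also find the best dimension-free constants for the ordinary paraboloid.

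\medskip
\noindent{\bf Key words.} Minimal time functions, unbounded dynamics, Jung's inequality, core-sets, the smallest intersecting ball problem.}

\section{Introduction and Preliminaries}

In 1857 Sylvester \cite{syl} asked for the least circle containing finitely many given points. Jung \cite{jung} later showed that pairs of points determine the answer up to a constant factor: in a Euclidean space, if every two points of a set lie in a ball of radius $r$, then the whole set lies in a ball of radius $\sqrt2\,r$. Estimates of this kind underlie the use of core-sets in facility location.\vspace*{0.05in}

Nam, Villalobos, and An \cite{nva} replaced the ball by a possibly unbounded convex set $F$, called the dynamic, and confined the center to a closed set $\Omega$. Their model rests on the minimal time function
\begin{equation*}
\T^F_Q(x)=\inf\{t\geq 0: (x+tF)\cap Q\neq\emptyset\}.
\end{equation*}
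We consider targets $p+Q$, where $Q$ is convex and $p$ runs through a nonempty finite set $P$. This covers the points and the equal squares in the examples of \cite{nva}. Put
\begin{gather*}
\T_P(x)=\max_{p\in P}\T^F_{Q}(x-p),\qquad R(P,\Omega)=\inf_{x\in\Omega}\T_P(x),\\
R_k(P,\Omega)=\max\{R(S,\Omega): S\subseteq P,\ 1\leq |S|\leq k\}.
\end{gather*}
By \emph{Jung's inequality of order $k$} we mean the estimate
\begin{equation}\label{jung}
R(P,\Omega)\leq \lambda R_k(P,\Omega).
\end{equation}
Let $J_k(F,Q)$ be the least $\lambda\geq1$ for which (\ref{jung}) holds for all $P$ and all nonempty closed sets $\Omega$, with the value $\infty$ if there is none. Define $J^c_k(F,Q)\leq J_k(F,Q)$ in the same way using only closed convex sets $\Omega$. We omit $Q$ when $Q=\{0\}$. Some restriction on the targets is needed, because the three sides of a triangle violate the inequality for pairs even when $F$ is a disk.\vspace*{0.05in}

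If $F$ is bounded and $0\in\inte F$, then $-F\subseteq\sigma F$ for some $\sigma$, and the triangle inequality gives $J_2(F)\leq2+\sigma$. Unbounded dynamics behave differently. Take
\begin{equation*}
F=\{x\in\R^3: x_1,x_2,x_3\leq1\},\quad P=\{e_1,e_2,e_3\},\quad \Omega=\co\{e_1+e_2,e_1+e_3,e_2+e_3\}.
\end{equation*}
For these point targets $R_2(P,\Omega)=0$, while $R(P,\Omega)=1/3$. This raises the question of the present paper: \emph{which unbounded dynamics satisfy Jung's inequality?}\vspace*{0.05in}

For compact $F$ and no constraint, sharp inequalities of the form (\ref{jung}) are due to Bohnenblust \cite{boh}, Henk \cite{henk}, and Brandenberg and K\"onig \cite{bk}. One of them is extended to general sublinear set functions in \cite{bt}, and dimension-free Helly theorems for norms are studied in \cite{iv}. These results do not settle our question, in which the constraint is essential: for the dynamic above, or for a paraboloid, every finite set has unconstrained radius zero. We know of no earlier work on (\ref{jung}) for constrained problems with unbounded dynamics.\vspace*{0.05in}

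We give two answers. Theorem \ref{main1} characterizes the finiteness of $J_k(F,Q)$, for every $k$ and in every normed space, by a condition on $k+1$ points and their midpoints. For point targets and $k=2$ it says that every triangle in $F$ can be completed to a parallelogram in a fixed multiple of $F$. Theorem \ref{main2} lists all semialgebraic dynamics with $0\in\inte F$ that satisfy the inequality for pairs, and shows that convexity of the constraint does not enlarge the list. In particular, if $n\geq3$ and such a set $F\subseteq\R^n$ contains no line and lies in no slab, then Jung's inequality holds if and only if $F$ is, in suitable coordinates, between two multiples of a \emph{power paraboloid}
\begin{equation}\label{pp}
\Pi_\alpha=\{(y,s): s\geq-1,\ |y_i|\leq(1+s)^{\alpha_i}\mbox{ for all }i\},\qquad 0<\alpha_i<1.
\end{equation}
The asymptotic cone, which governs the results of \cite{nva}, does not decide the question; see Example \ref{rays}.\vspace*{0.05in}

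Two lines of work are close to our first theorem. Banakh and Hetman \cite{bh1,bh2} characterize polyhedral and approximatively polyhedral sets by the absence of infinite \emph{hidden} sets, whose points lie outside a convex set and are pairwise joined by segments meeting it. Our condition is a finite and multiplicative version of theirs, with midpoints in place of segments. Kluk et al.\ \cite{kluk} bound the size of furthest neighbor core-sets in metric spaces by means of \emph{comatchings}, which are configurations of the type excluded in Lemma \ref{control} below. Here we need core-sets of size at most $k$ for the same $k$ as in the hypothesis, and no metric is available.\vspace*{0.05in}

Our standing assumption is the following:
\begin{center}
\emph{$X$ is a real normed space, $F\subseteq X$ is closed and convex with $0\in F$,\\ and $Q\subseteq X$ is nonempty and convex.}
\end{center}
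We use three facts from \cite[Sections 2 and 3]{nva}. The function $\T^F_Q:X\to[0,\infty]$ is convex. The asymptotic cone $F_\infty=\bigcap_{t>0}tF$ consists of the limits of sequences $t_jf_j$ with $t_j\downarrow0$ and $f_j\in F$, and $F+F_\infty=F$. The Minkowski function $\rho_F(x)=\T^F_{\{0\}}(-x)$ is sublinear and vanishes exactly on $F_\infty$. Note also that $\{\rho_F\leq r\}=rF$ for $r>0$.\vspace*{0.05in}

Section 2 proves the midpoint criterion, and Section 3 contains the classification. Section 4 treats quadrics, dynamics given by convex polynomial inequalities, and solids of revolution.

\section{A Midpoint Criterion for Minimal Time Functions}

In this section we show that Jung's inequality can be tested on $k+1$ points. Write $\ph=\T^F_Q$.

\begin{definition}
For $k\geq1$, let $\eta_k(F,Q)$ be the least $\lambda\geq1$ such that
\begin{equation}\label{mid}
\min_{0\leq i\leq k}\ph(z_i)\leq\lambda\max_{i\neq j}\ph\Big(\frac{z_i+z_j}{2}\Big)\quad\mbox{for all }z_0,\ldots,z_k\in X,
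\end{equation}
with the value $\infty$ if there is none.
\end{definition}

By homogeneity, $\eta_k(F)\leq\lambda$ means that among any $k+1$ points whose pairwise midpoints lie in $F$, at least one lies in $\lambda F$.

In the next three statements we assume that $\eta=\eta_k(F,Q)$ is finite. Given $r>0$, we say that a nonempty finite set $S$ \emph{controls} a point $p$ \emph{at level $r$} if
\begin{equation*}
\T_S(x)\leq r\ \Longrightarrow\ \ph(x-p)\leq\eta r\qquad\mbox{for all }x\in X.
\end{equation*}
This property is preserved when $S$ is enlarged.

\begin{lemma}\label{control}
For any $p_0,\ldots,p_k\in X$ and $r>0$, there is an index $i$ such that $\{p_j:j\neq i\}$ controls $p_i$ at level $r$.
\end{lemma}
\pf Otherwise there are points $x_i$ with $\ph(x_i-p_j)\leq r$ for $j\neq i$ and $\ph(x_i-p_i)>\eta r$. Put $z_i=x_i-p_i$. For $i\neq j$ one has
\begin{equation*}
z_i+z_j=(x_i-p_j)+(x_j-p_i),
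\end{equation*}
so $\ph((z_i+z_j)/2)\leq r$ by convexity. This contradicts (\ref{mid}). \h

The following consequence uses the leave-one-out argument familiar from \cite{gw}.

\begin{lemma}\label{sample}
Let $\nu$ be a probability measure on a finite set $P\subseteq X$, let $r>0$, and let $m\geq1$. Then there is a nonempty set $U\subseteq P$ with $|U|\leq m$ such that the points not controlled by $U$ at level $r$ have $\nu$-measure at most $k/(m+1)$.
\end{lemma}
\pf Draw $p_0,\ldots,p_m$ independently from $\nu$. Call an index $i$ exceptional if $\{p_j:j\neq i\}$ does not control $p_i$ at level $r$. By Lemma \ref{control}, at most $k$ indices are exceptional. By symmetry, the index $0$ is exceptional with probability at most $k/(m+1)$. Hence some realization of $\{p_1,\ldots,p_m\}$ has the required property. \h

Deleting targets one at a time by Lemma \ref{control} would cost a factor $\eta^{|P|-k}$. To remove the dependence on $|P|$, we first find a set of bounded size that controls all of $P$ in two steps. A similar combination of duality and sampling is used for domination in tournaments in \cite{blt}.

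\begin{proposition}\label{core}
For every nonempty finite set $P\subseteq X$ and every $r>0$, there is a nonempty set $S\subseteq P$ with $|S|\leq k$ such that
\begin{equation*}
\T_S(x)\leq r\ \Longrightarrow\ \T_P(x)\leq\eta^{4k^2}r\qquad\mbox{for all }x\in X.
\end{equation*}
\end{proposition}
\pf Put $m=2k(2k-1)$ and $r_1=\eta^{m-k}r$. Let $\mathcal V$ be the family of nonempty subsets of $P$ with at most $2k-1$ elements. By Lemma \ref{sample}, for each probability measure on $P$ some $V\in\mathcal V$ controls at least half of the mass at level $\eta r_1$. The minimax theorem for matrix games gives a probability measure $\mu$ on $\mathcal V$ such that
\begin{equation}\label{half1}
\mu\{V: V\mbox{ controls }p\mbox{ at level }\eta r_1\}\geq\frac12\qquad\mbox{for every }p\in P.
\end{equation}
The weights $w(p)=\mu\{V:p\in V\}$ have a positive sum not exceeding $2k-1$. Applying Lemma \ref{sample} to their normalization and using the union bound, we find $U\subseteq P$ with $|U|\leq m$ and
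\begin{equation}\label{half2}
\mu\{V: U\mbox{ fails to control some point of }V\mbox{ at level }r_1\}\leq\frac{(2k-1)k}{m+1}<\frac12.
\end{equation}
By (\ref{half1}) and (\ref{half2}), each $p\in P$ is controlled at level $\eta r_1$ by a set all of whose points are controlled by $U$ at level $r_1$. Thus
\begin{equation}\label{two}
\T_U(x)\leq r_1\ \Longrightarrow\ \T_P(x)\leq\eta^2r_1.
\end{equation}

Let $U_m=U$. For $j=m,\ldots,k+1$, put $U_{j-1}=U_j$ if $|U_j|\leq k$. Otherwise use Lemma \ref{control} to obtain $U_{j-1}$ by deleting from $U_j$ a point controlled by the remaining ones at level $\eta^{j-1-k}r$. In both cases $|U_{j-1}|\leq j-1$ and
\begin{equation*}
\T_{U_{j-1}}(x)\leq\eta^{j-1-k}r\ \Longrightarrow\ \T_{U_j}(x)\leq\eta^{j-k}r.
\end{equation*}
Take $S=U_k$. If $\T_S(x)\leq r$, then $\T_U(x)\leq r_1$, and (\ref{two}) gives $\T_P(x)\leq\eta^{m-k+2}r$. Finally, $m-k+2\leq4k^2$. \h

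\begin{theorem}\label{main1}
For every $k\geq1$,
\begin{equation*}
\eta_k(F,Q)\leq J_k(F,Q)\leq\eta_k(F,Q)^{4k^2}.
\end{equation*}
In particular, Jung's inequality of order $k$ holds for closed constraints if and only if {\rm(\ref{mid})} holds for some $\lambda$.
\end{theorem}
\pf For the upper bound, we may assume that $\eta=\eta_k(F,Q)$ and $R_k(P,\Omega)$ are finite. Take $r>R_k(P,\Omega)$ and the set $S$ from Proposition \ref{core}. Some $x\in\Omega$ satisfies $\T_S(x)\leq r$, so $R(P,\Omega)\leq\eta^{4k^2}r$. Now let $r\downarrow R_k(P,\Omega)$.

For the lower bound, suppose that $\lambda=J_k(F,Q)<\infty$ and fix $z_0,\ldots,z_k$. If two of these points coincide, then (\ref{mid}) is trivial. Otherwise put
\begin{equation*}
P=\{-z_0/2,\ldots,-z_k/2\},\qquad\Omega=\{z_0/2,\ldots,z_k/2\}.
\end{equation*}
Then $R(P,\Omega)\geq\min_i\ph(z_i)$. A subset of $P$ that omits $-z_j/2$ can be served from $z_j/2$, so $R_k(P,\Omega)\leq\max_{i\neq j}\ph((z_i+z_j)/2)$. Hence (\ref{jung}) implies (\ref{mid}). \h

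\begin{corollary}\label{para}
One has $J_2(F)<\infty$ if and only if there is $\lambda\geq1$ such that for all $a,b,c\in F$ at least one of the points
\begin{equation*}
a+b-c,\qquad a-b+c,\qquad -a+b+c
\end{equation*}
belongs to $\lambda F$. If $\dim X\leq2$, this always holds with $\lambda=4$.
\end{corollary}
\pf The displayed points form the unique triple whose pairwise midpoints are $a,b,c$, so the first assertion follows from Theorem \ref{main1}. If $\dim X\leq2$, take a nontrivial linear relation among $a,b,c$ and divide it by a coefficient of largest absolute value. After relabeling, $c=\beta a+\gamma b$ with $|\beta|,|\gamma|\leq1$. Then $a+b-c=(1-\beta)a+(1-\gamma)b\in4F$. \h

The next corollary is in the spirit of \cite{bh1}.

\begin{corollary}\label{cone}
If $X=\R^n$ and $J_k(F)<\infty$, then $F_\infty$ is polyhedral and has at most $k$ facets.
\end{corollary}
\pf Suppose that $F_\infty$ has $k+1$ distinct maximal proper faces, and choose points $b_0,\ldots,b_k$ in their relative interiors. By maximality, the pairwise midpoints lie in the relative interior of $F_\infty$. Let $c$ be any point of that relative interior. For small $\ve>0$ the points $b_i-\ve c$ lie outside $F_\infty$, while their pairwise midpoints lie in $F_\infty$. Thus $\eta_k(F)=\infty$, a contradiction. The relative boundary of $F_\infty$ is therefore covered by at most $k$ supporting hyperplanes in the span of $F_\infty$, and $F_\infty$ is the intersection of the corresponding half-spaces. \h

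\section{Convex Constraints and Semialgebraic Dynamics}

The lower bound in Theorem \ref{main1} uses a finite constraint set, so it says nothing about convex constraints. In this section we show by a different argument that, for pairs of point targets and semialgebraic dynamics, the two theories agree and can be made explicit.

\begin{definition}
Let $\lambda\geq1$. A closed convex set $G\subseteq\R^N$ containing the origin has property $(\Delta_\lambda)$ if, whenever $p_i-x_j\in G$ for all distinct $i,j\in\{1,2,3\}$, there is $x\in\co\{x_1,x_2,x_3\}$ with $p_i-x\in\lambda G$ for $i=1,2,3$.
\end{definition}

If $J_2^c(G)\leq\lambda$, then $G$ has $(\Delta_\lambda)$, since a lower semicontinuous function attains its infimum on a triangle. The property passes to sections by linear subspaces and to images under linear isomorphisms. It also passes to limits. Here $G_t\to G$ means that every point of $G$ is a limit of points $g_t\in G_t$ as $t\to\infty$, and that every limit of points $g_j\in G_{t_j}$ with $t_j\to\infty$ lies in $G$. Such a limit of convex sets is closed and convex.

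\begin{lemma}\label{limit}
If the sets $G_t$ have $(\Delta_\lambda)$, $G_t\to G$, and $\inte G\neq\emptyset$, then $G$ has $(\Delta_\lambda)$.
\end{lemma}
\pf An interior point of $G$ is interior to a simplex with vertices in $G$, so it belongs to $G_t$ for large $t$. Let $p_i-x_j\in G$ for $i\neq j$. Fix $g\in\inte G$ and $\ve\in(0,1)$, and put $p_i'=(1-\ve)p_i+\ve g$ and $x_j'=(1-\ve)x_j$. For $i\neq j$ one has $p_i'-x_j'\in\inte G$. Hence for large $t$ there is $x^t\in\co\{x_1',x_2',x_3'\}$ with $p_i'-x^t\in\lambda G_t$ for all $i$. It remains to pass to convergent subsequences, first as $t\to\infty$ and then as $\ve\to0$. \h

The next lemma contains the geometric obstruction, and it explains why the plane is exceptional.

\begin{lemma}\label{face}
Let $N\geq3$. Suppose that $G\subseteq\R^N$ has $(\Delta_\lambda)$, contains no line, and satisfies $G-G=\R^N$. If a nonzero linear functional $u$ is nonnegative on $G$, then $u(e)>0$ for every nonzero $e\in G_\infty$.
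\end{lemma}
\pf Suppose that $u(e)=0$ for some nonzero $e\in G_\infty$. Let $E$ be the closure of $G+\R e$, so that $E\subseteq\{u\geq0\}$. We first show that equality holds.

Fix $z$ with $u(z)>0$ and write $z=a-b$ with $a,b\in G$. For $t>0$ put
\begin{equation*}
p_1=z+te,\quad p_2=te,\quad p_3=a,\qquad x_1=0,\quad x_2=z,\quad x_3=te-b.
\end{equation*}
Each difference $p_i-x_j$ with $i\neq j$ equals $a$, $b$, or $te$, and so belongs to $G$. Property $(\Delta_\lambda)$ gives a point $x=\beta_t x_2+\gamma_t x_3$ with $\beta_t,\gamma_t\in[0,1]$ such that $\lambda G$ contains
\begin{align*}
p_1-x&=(1-\beta_t)z+\gamma_tb+(1-\gamma_t)te,\\
p_2-x&=-\beta_tz+\gamma_tb+(1-\gamma_t)te,\\
p_3-x&=a-\beta_tz+\gamma_tb-\gamma_tte.
\end{align*}
If $\gamma_tt$ were unbounded, the last inclusion would give $-e\in G_\infty$, and $G$ would contain a line. Thus $\gamma_t\to0$ as $t\to\infty$. For a cluster point $\beta$ of $\beta_t$, the first two inclusions yield $(1-\beta)z\in\lambda E$ and $-\beta z\in\lambda E$. The latter forces $\beta=0$, so $z\in\lambda E$. Since $z$ was arbitrary, $E=\{u\geq0\}$. A convex subset of $\R^N$ contains the interior of its closure, and therefore
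\begin{equation}\label{lift}
u(z)>0\ \Longrightarrow\ z+te\in G\mbox{ for all large }t.
\end{equation}

Now fix $w\in\ker u$ and $a\in G$ with $u(a)>0$. Consider
\begin{equation*}
p_1=a+w,\quad p_2=a,\quad p_3=\ve a+t'e,\qquad x_1=0,\quad x_2=w,\quad x_3=a/2-te.
\end{equation*}
One has $p_1-x_2=p_2-x_1=a$. By (\ref{lift}), we can fix $t$ so that $p_1-x_3$ and $p_2-x_3$ lie in $G$. For each $\ve>0$ we can then choose $t'$ so that $p_3-x_1$ and $p_3-x_2$ lie in $G$. Let $x=\beta_\ve x_2+\gamma_\ve x_3$ be given by $(\Delta_\lambda)$. Then
\begin{equation*}
0\leq u(p_3-x)=(\ve-\gamma_\ve/2)u(a),
\end{equation*}
so $\gamma_\ve\leq2\ve$. Since $x_3$ does not depend on $\ve$, letting $\ve\to0$ gives $\beta\in[0,1]$ with
\begin{equation*}
a+(1-\beta)w\in\lambda G\quad\mbox{and}\quad a-\beta w\in\lambda G.
\end{equation*}
Apply this to $\delta a$ in place of $a$ and let $\delta\downarrow0$. We obtain $(1-\beta)w\in\lambda G$ and $-\beta w\in\lambda G$ for some $\beta\in[0,1]$. Hence $w$ or $-w$ belongs to $2\lambda G$.

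This holds for every multiple of $w$, so $\ker u\subseteq G_\infty\cup(-G_\infty)$. The unit sphere of $\ker u$ is connected because $N\geq3$. The closed sets $G_\infty$ and $-G_\infty$ both meet it and together cover it, so they have a common point on it. Thus $G$ contains a line, a contradiction. \h

We will apply Lemma \ref{face} to a limit of the dynamic in which different directions are contracted at different rates. For $\alpha\in\R^m$ and $t>0$, write $t^\alpha$ for the diagonal matrix with entries $t^{\alpha_i}$. Recall that a set is \emph{semialgebraic} if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. We use two standard facts; see \cite{bcr,dm}. Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic function on $[1,\infty)$ either vanishes for large $t$ or is asymptotic to $ct^\gamma$ with $c\neq0$ and $\gamma$ rational.

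\begin{lemma}\label{growth}
Let $D(t)$, $t\geq1$, be a semialgebraic family of compact convex neighborhoods of the origin in $\R^m$ such that
\begin{equation}\label{mono}
D(t)\subseteq D(t')\subseteq\frac{t'}{t}D(t)\quad\mbox{for }t\leq t'.
\end{equation}
Then there are linear coordinates and rational numbers $\alpha_i\in[0,1]$ such that $t^{-\alpha}D(t)$ converges in the Hausdorff metric to a compact convex set $D$ with nonempty interior.
\end{lemma}
\pf For a linear functional $\xi$, put $\|\xi\|_t=\max\{|\xi(y)|:y\in D(t)\}$. If $\xi\neq0$, then $\|\xi\|_t$ is asymptotic to a positive multiple of $t^{\alpha(\xi)}$, where $\alpha(\xi)$ is rational and lies in $[0,1]$ by (\ref{mono}). The subspaces
\begin{equation*}
V_\gamma=\{\xi: t^{-\gamma}\|\xi\|_t\to0\}
\end{equation*}
increase with $\gamma$. Choose a basis $\xi_1,\ldots,\xi_m$ of the dual space such that each $V_\gamma$ is spanned by a subset of this basis. Use the $\xi_i$ as coordinates and put $\alpha_i=\alpha(\xi_i)$. The sets $t^{-\alpha}D(t)$ are uniformly bounded, and their support functions are semialgebraic in $t$. These functions therefore converge pointwise, and the sets converge to a compact convex set $D$ containing the origin.

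Suppose that $\sum_ic_iy_i=0$ for all $y\in D$. We must show that $c=0$. Write
\begin{equation*}
\xi(t)=\sum_ic_it^{-\alpha_i}\xi_i=\sum_\gamma t^{-\gamma}\zeta_\gamma,\qquad\zeta_\gamma=\sum_{i:\,\alpha_i=\gamma}c_i\xi_i,
\end{equation*}
where $\gamma$ runs through the distinct values of the $\alpha_i$. Then $\|\xi(t)\|_t\to0$. By (\ref{mono}),
\begin{equation*}
\|\xi(2^jt)\|_t\leq\|\xi(2^jt)\|_{2^jt}\to0\quad\mbox{for }j=0,\ldots,m-1.
\end{equation*}
The Vandermonde matrix $(2^{-j\gamma})_{j,\gamma}$ has full column rank, so each $t^{-\gamma}\zeta_\gamma$ is a linear combination of the functionals $\xi(2^jt)$ with constant coefficients. It follows that $\zeta_\gamma\in V_\gamma$. But $V_\gamma$ is spanned by the $\xi_i$ with $\alpha_i<\gamma$. Hence every $\zeta_\gamma$ vanishes, and $c=0$. \h

Call two dynamics \emph{equivalent} if each is contained in a positive multiple of the other. Their Minkowski functions then agree up to constant factors, so equivalence preserves the finiteness of $J_k$ and $J_k^c$.

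\begin{theorem}\label{main2}
Let $F\subseteq\R^n$ be semialgebraic with $0\in\inte F$. The following are equivalent:\\[1ex]
{\rm(i)} $J_2(F)<\infty$.\\
{\rm(ii)} $J_2^c(F)<\infty$.\\
{\rm(iii)} In suitable linear coordinates, $F$ is equivalent to a product
\begin{equation}\label{prod}
K\times[-1,1]^{n_1}\times\R^{n_2},
\end{equation}
where $K$ is either a closed convex neighborhood of the origin in a space of dimension at most two, or a power paraboloid {\rm(\ref{pp})} with rational exponents.
\end{theorem}
\pf The implication ``(i)$\Rightarrow$(ii)'' is trivial. For ``(iii)$\Rightarrow$(i)'' we use Corollary \ref{para}. All three completions of a triangle in the cube lie in three times the cube, so only the factor $K$ matters. Dimension at most two is covered by that corollary. Let $a,b,c\in\Pi_\alpha$ be labeled so that their last coordinates satisfy $s_a\geq s_b\geq s_c$. Then $(y,s)=a+b-c$ satisfies $s\geq s_a$ and $|y_i|\leq3(1+s)^{\alpha_i}$. Since
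\begin{equation}\label{dil}
\lambda\Pi_\alpha=\{(y,s): s\geq-\lambda,\ |y_i|\leq\lambda^{1-\alpha_i}(\lambda+s)^{\alpha_i}\mbox{ for all }i\},
\end{equation}
this point lies in $\lambda\Pi_\alpha$ as soon as $\lambda^{1-\alpha_i}\geq3$ for all $i$. We prove ``(ii)$\Rightarrow$(iii)'' in four steps.\vspace*{0.05in}

\emph{Step 1: Removing the trivial factors.} Let $X_0$ be the common kernel of all linear functionals that are bounded in absolute value on $F$, and let $Z$ be a complement of $X_0$. The projection onto $Z$ along $X_0$ is bounded on $F$, and $0\in\inte F$. Hence there is $C$ such that
\begin{equation*}
\|z\|\leq C\rho_F(x+z)\quad\mbox{and}\quad\rho_F(\pm z)\leq C\|z\|\qquad\mbox{for }x\in X_0,\ z\in Z.
\end{equation*}
By subadditivity, $\rho_F(x+z)$ agrees with $\max\{\rho_F(x),\|z\|\}$ up to constant factors. The subspace $L=F_\infty\cap(-F_\infty)$ lies in $X_0$. Let $Y$ be a complement of $L$ in $X_0$ and put $K=F\cap Y$. Then $F\cap X_0=K+L$, so $F$ is equivalent to a product (\ref{prod}).

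The set $K$ is a semialgebraic neighborhood of the origin in $Y$, contains no line, and has $(\Delta_\lambda)$ with $\lambda=J_2^c(F)$. No nonzero functional on $Y$ is bounded in absolute value on $K$, since its extension by zero on $L+Z$ would be bounded on $F$ and would therefore vanish on $X_0$. If $N=\dim Y\leq2$, we are done. Assume that $N\geq3$.\vspace*{0.05in}

\emph{Step 2: Passing to a self-similar limit.} The cone $K_\infty$ is nonzero and pointed. Choose coordinates $(y,s)\in\R^{N-1}\times\R$ such that $s>0$ on $K_\infty\setminus\{0\}$ and $e=(0,1)\in K_\infty$. Each set $K\cap\{s\leq t\}$ is compact, and in particular $s$ is bounded below on $K$. The slices $D(t)=\{y:(y,t)\in K\}$ increase with $t\in\R$ and are neighborhoods of the origin for $t\geq0$. For $t\geq1$ they satisfy (\ref{mono}), because $0\in K$. Take the coordinates $y_i$, the exponents $\alpha_i$, and the set $D$ from Lemma \ref{growth}. Every $\alpha_i$ is positive, since $y_i$ is unbounded on $K$. Put
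\begin{equation*}
A_t(y,s)=(t^{-\alpha}y,s/t),\qquad G=\{0\}\cup\{(y,s): s>0,\ y\in s^\alpha D\}.
\end{equation*}

We claim that $A_tK\to G$. The slice of $A_tK$ at height $s>0$ is $t^{-\alpha}D(ts)$, which converges to $s^\alpha D$. Thus every point of $G$ is a limit of points of $A_tK$. Conversely, let $(y,s)$ be a limit of points of $A_{t_j}K$ with $t_j\to\infty$. Then $s\geq0$, and monotonicity of the slices gives $y\in\sigma^\alpha D$ for every $\sigma>s$. Letting $\sigma\downarrow s$ shows that $(y,s)\in G$.

The set $G$ has nonempty interior, so it has $(\Delta_\lambda)$ by Lemma \ref{limit}. It contains no line, and $e\in G_\infty$. Moreover, $G-G$ is a neighborhood of the origin that is invariant under every $A_t$ with $t>0$, and $A_t\to0$ as $t\to\infty$. Hence $G-G=\R^N$, and Lemma \ref{face} applies to $G$.\vspace*{0.05in}

\emph{Step 3: The shape of the limit.} Suppose that $0\notin\inte D$. The convex sets $s^\alpha D$ increase with $s$, and none has the origin as an interior point. Neither does their union, because the vertices of a simplex around the origin would lie in one of them. So some nonzero functional of $y$ is nonnegative on the union. It is nonnegative on $G$ and vanishes at $e$, contrary to Lemma \ref{face}. Therefore $0\in\inte D$.

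Suppose next that $\alpha_i=1$ for some $i$, and let $\bar y$ maximize $y_i$ on $D$. The nonzero functional $u(y,s)=\bar y_is-y_i$ is nonnegative on $G$ and vanishes at each point $(s^\alpha\bar y,s)$. As all exponents are at most one, the vectors $s^{-1}(s^\alpha\bar y,s)$ converge as $s\to\infty$. Their limit is a nonzero element of $G_\infty\cap\ker u$, again contrary to Lemma \ref{face}. Therefore $\alpha_i<1$ for all $i$.\vspace*{0.05in}

\emph{Step 4: Returning to $K$.} Let $B=[-1,1]^{N-1}$. Since $t^{-\alpha}D(t)\to D$ and $0\in\inte D$, there are $c_1,c_2>0$ such that
\begin{equation*}
c_1(1+t)^\alpha B\subseteq D(t)\subseteq c_2(1+t)^\alpha B
\end{equation*}
for large $t$. After adjusting the constants, this holds for all $t\geq0$. By (\ref{dil}) and the inequalities $\alpha_i<1$, the inclusions $\kappa^{-1}\Pi_\alpha\subseteq K\subseteq\kappa\Pi_\alpha$ hold within the half-space $\{s\geq0\}$ for all large $\kappa$. They hold within $\{s\leq0\}$ as well, because both $K$ and $\Pi_\alpha$ are neighborhoods of the origin and meet this half-space in compact sets. Thus $K$ is equivalent to $\Pi_\alpha$. \h

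\section{Applications to Particular Dynamics}

We now return to arbitrary normed spaces, with point targets. For ellipsoids and paraboloids, the constant of Theorem \ref{main1} can be replaced by a sharp one that does not depend on the position of the origin in $F$. The first bound below is a counterpart of the factor $\sqrt2$ for Euclidean furthest neighbors \cite{giv}. The second uses Maurey's empirical method \cite{pis}.

\begin{theorem}\label{quad}
Let $F=\{x\in X: q(x)\leq\ell(x)+c\}$, where $q$ is a continuous positive semidefinite quadratic form, $\ell\in X^*$, and $c\geq0$. For every $k\geq2$,
\begin{equation*}
J_k(F)\leq\frac{2k}{k-1}\quad\mbox{and}\quad J_k^c(F)\leq\frac{k}{k-1}.
\end{equation*}
Both are equalities for the paraboloid $\Pi=\{(y,s)\in\ell_2\times\R:\|y\|^2\leq1+s\}$.
\end{theorem}
\pf If $\lambda\geq1$ and $q(z)\leq\lambda(\ell(z)+c)$, then $z\in\lambda F$. By homogeneity it suffices to bound $R(P,\Omega)$ when every $k$-tuple $S=(p_1,\ldots,p_k)\in P^k$ admits $x_S\in\Omega$ with $p_i-x_S\in F$ for all $i$. Put $m_S=\frac1k\sum_ip_i$ and $v_S=\frac1k\sum_iq(p_i-m_S)$. Averaging over $i$ gives
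\begin{equation}\label{avg}
q(m_S-x_S)+v_S\leq\ell(m_S-x_S)+c.
\end{equation}

Choose $S\in P^k$ to maximize $\frac1{k+1}\sum_{i<j}q(p_i-p_j)-\sum_i\ell(p_i)$. Replacing $p_i$ by a point $p\in P$ does not increase this quantity. Sum the resulting inequalities over $i$ and use
\begin{equation*}
\sum_{i\neq j}q(p-p_j)=k(k-1)\big(q(p-m_S)+v_S\big),\qquad\sum_{i\neq j}q(p_i-p_j)=2k^2v_S.
\end{equation*}
This yields $\frac{k-1}{k+1}q(p-m_S)-v_S\leq\ell(p-m_S)$. Adding (\ref{avg}) and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation*}
\frac{k-1}{2k}\,q(p-x_S)\leq\frac{k-1}{k+1}\,q(p-m_S)+q(m_S-x_S)\leq\ell(p-x_S)+c
\end{equation*}
for every $p\in P$. This proves the first bound.

Now let $\Omega$ be convex, and put $\lambda=k/(k-1)$ and $\Omega_0=\co\{x_S:S\in P^k\}$. Given a probability measure $\nu$ on $P$, let $m$ be its mean and let $v=\mathbb E_\nu\,q(p-m)$. Draw the entries of $S$ independently from $\nu$ and put $x=\mathbb E\,x_S\in\Omega_0$. Since $\mathbb E\,v_S=v/\lambda$, Jensen's inequality and (\ref{avg}) give $q(m-x)+v/\lambda\leq\ell(m-x)+c$. Hence
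\begin{equation*}
\mathbb E_\nu\big[q(p-x)-\lambda(\ell(p-x)+c)\big]\leq0.
\end{equation*}
The left side is linear in $\nu$ and convex in $x$. By the minimax theorem, a single $x\in\Omega_0$ satisfies this inequality for every $\nu$, which proves the second bound.

For sharpness, note that $\rho_\Pi(ty,t^2)$ is the nonnegative root $r$ of $r^2+rt^2=t^2\|y\|^2$. It increases with $\|y\|$ and tends to $\|y\|^2$ as $t\to\infty$. Let $u_0,\ldots,u_k$ be unit vectors with pairwise inner products $-1/k$. Their midpoints have squared norm $(k-1)/(2k)$, so the points $(tu_i,t^2)$ show that $J_k(\Pi)\geq\eta_k(\Pi)\geq2k/(k-1)$. Finally, take orthonormal vectors $e_1,\ldots,e_n$ with $n\geq k$, and let $P=\{(te_i,t^2):1\leq i\leq n\}$ and $\Omega=\{s=0\}$. The squared Euclidean circumradius of $j$ orthonormal vectors is $1-1/j$. Thus $R(P,\Omega)\to1-1/n$ and $R_k(P,\Omega)\to1-1/k$ as $t\to\infty$, and it remains to let $n\to\infty$. \h

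Polyhedral dynamics are the main computational example in \cite{nva}. The next result allows convex polynomial inequalities, and shows that a nonlinear inequality costs at most two targets whatever its degree.

\begin{proposition}\label{poly}
Let $F=\{x\in X:g_i(x)\leq1,\ i=1,\ldots,m\}$, where the $g_i$ are continuous convex polynomials of degree at most $d$ with $g_i(0)=0$, and $l$ of them are linear. Then $J_{2m-l}(F)$ is bounded by a constant depending only on $m$ and $d$. The order $2m-l$ cannot be lowered in general.
\end{proposition}
\pf Write one of the polynomials as $g=f-\ell$, where $\ell$ is linear and $f$ vanishes to second order at the origin. By convexity, $0\leq f(tx)\leq f(x)$ for $t\in[0,1]$. All norms on the univariate polynomials of degree at most $d$ are equivalent, so there is $A=A(d)\geq1$ with
\begin{equation*}
f(tx)\leq At^2f(x)\quad\mbox{for }|t|\leq1\mbox{ and }x\in X.
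\end{equation*}
Let $a,b,c\in\{g\leq1\}$ with $\ell(a)\geq\ell(b)\geq\ell(c)$. Put $w=a+b-c$ and $\lambda=9A$. Then $\ell(w)\geq\ell(a)$, and
\begin{equation*}
f(w/\lambda)\leq\frac{f(3a/\lambda)+f(3b/\lambda)+f(-3c/\lambda)}{3}\leq\frac{1+\ell(a)}{\lambda}\leq1+\ell(w/\lambda).
\end{equation*}
Thus $\eta_2(\{g\leq1\})\leq\lambda$. In any family of points with pairwise midpoints in $F$, at most two therefore lie outside $\lambda\{g_i\leq1\}$, and at most one does if $g_i$ is linear. Hence $\eta_{2m-l}(F)\leq\lambda$, and Theorem \ref{main1} applies.

For the last assertion, let $F$ be the product of $m-l$ copies of $\{(y,s)\in\R^2:y^2\leq1+s\}$ and $l$ copies of $[-1,\infty)$. Start from the point whose components are $(0,t^2)$ and $t$, respectively, and change exactly one component to $(\pm t,0)$ or $-t$. This gives $2m-l$ points with $\rho_F=t$ whose pairwise midpoints lie in $F$. Now let $t\to\infty$. \h

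For solids of revolution, either pairs suffice or no order does. Semialgebraicity is not needed here.

\begin{proposition}\label{rev}
Let $H$ be a Hilbert space with $\dim H\geq2$, and let $\psi:[-1,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing with $\psi(0)>0$. For $F=\{(y,s)\in H\times\R:s\geq-1,\ \|y\|\leq\psi(s)\}$, the following are equivalent:\\[1ex]
{\rm(i)} $J_2(F)<\infty$.\\
{\rm(ii)} $J_k(F)<\infty$ for some $k$.\\
{\rm(iii)} There are $C>1$ and $\theta\in(0,1)$ such that $\psi(Ct)\leq\theta C\psi(t)$ for all $t\geq0$.
\end{proposition}
\pf Clearly (i) implies (ii). Assume (ii), and take $C>\eta_k(F)$. Choose distinct unit vectors $u_0,\ldots,u_k\in H$ and $\theta\in(0,1)$ such that their pairwise midpoints have norm at most $\theta$. For $t\geq0$, the points $(\psi(Ct)u_i/\theta,Ct)$ have their pairwise midpoints in $F$. One of them lies in $CF$, which gives (iii).

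Assume (iii). Replacing $C$ and $\theta$ by a common power, we may take $\theta\leq1/3$. The case $t=0$ gives $\theta C\geq1$, so by monotonicity the inequality in (iii) also holds for $-1/C\leq t<0$. Label $a,b,c\in F$ by nonincreasing last coordinate. Then $(y,s)=a+b-c$ satisfies $s\geq-1$ and $\|y\|\leq3\psi(s)\leq C\psi(s/C)$. Thus $a+b-c\in CF$, and Corollary \ref{para} gives (i). \h

\begin{example}\label{rays}{\rm
Each of the following semialgebraic dynamics has a single ray as its asymptotic cone:
\begin{align*}
F_1&=\{x\in\R^3:x_1^2+x_2^2\leq1+x_3\},\\
F_2&=F_1\cap\{x_1\geq-1\},\\
F_3&=\{x\in\R^4:(x_1^2+x_2^2)^{1/2}\leq1+x_3,\ x_3^2\leq1+x_4\}.
\end{align*}
Theorem \ref{quad} and its proof give $J_2(F_1)=4$.

The points $(t,\pm t^2,t^2)$ and $(-t,0,t^4)$ have their pairwise midpoints in $F_2$, and $\rho_{F_2}\geq t$ at each of them when $t\geq2$. Hence $J_2(F_2)=\infty$, and Theorem \ref{main2} shows that $J^c_2(F_2)=\infty$ as well. On the other hand, $J_3(F_2)<\infty$ by Proposition \ref{poly}.

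Take $u_i\in\R^2$ and $\theta$ as in the first part of the last proof. The points $(tu_i,\theta t,t^2)$ have their pairwise midpoints in $F_3$, and $\rho_{F_3}\geq(1-\theta)t$ at each of them. Thus $J_k(F_3)=\infty$ for every $k$, and the converse of Corollary \ref{cone} fails.}
\end{example}

\begin{example}{\rm
Let $F=\{(y,s)\in\R^2\times\R:s\geq-1,\ \|y\|\leq\log(2+s)\}$. Proposition \ref{rev} applies with $C=4$ and $\theta=1/2$, so $J_2(F)<\infty$. This set contains no line and lies in no slab, and its width grows more slowly than every power of the height. It is therefore not on the list in Theorem \ref{main2}(iii), and semialgebraicity cannot be dropped from that theorem.}
\end{example}

\section{Concluding Remarks}

For closed constraints, the midpoint condition decides Jung's inequality of every order in every normed space. For pairs of points and semialgebraic neighborhoods of the origin, it decides the inequality for convex constraints too, and the dynamics that satisfy it are essentially planar sets and power paraboloids.

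We have not tried to optimize the exponent $4k^2$ in Theorem \ref{main1}. We also leave open the description of the dynamics with $J_k^c(F)<\infty$ when $k\geq3$, or when $k=2$ and $F$ is not semialgebraic. A criterion valid for all orders must differ from (\ref{mid}): Helly's theorem gives $J^c_{n+1}(F)=1$ for every dynamic in $\R^n$, whereas the set $F_3$ of Example \ref{rays} fails (\ref{mid}) for every $k$.

\end{document}
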